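# Fair Correlation Clustering on Dense Graph Classes: An Approximation Scheme via Clique-Width and the Number of Colors, and a Fairlet-Size Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known parameterized algorithms for Fair Correlation Clustering need sparse input graphs, and most of them also need small fairlets. We show that both requirements can be dropped if a factor of $1+\varepsilon$ is allowed. The problem has a fixed-parameter approximation scheme with respect to clique-width plus the number of colors, for arbitrary color ratios. With the number of colors as a parameter, the scheme also covers interval graphs and unit ball graphs of bounded doubling dimension. On graphs excluding a fixed induced minor we obtain an efficient approximation scheme for fairlets of size at most two. This threshold is exact: for every larger fairlet, there is no polynomial-time approximation scheme on chordal graphs unless P = NP.

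## 1 Introduction

In Correlation Clustering [6], the edges of a graph mark the similar pairs of objects. The *cost* of a partition into clusters is the number of edges between clusters plus the number of non-edges within clusters. The fairlet model [12] additionally colors the vertices and calls a clustering *fair* if every cluster has the same color proportions as the whole graph. A smallest nonempty multiset of colors with these proportions is a *fairlet*.

> **Fair Correlation Clustering (FCC)**
> **Input:** An $n$-vertex graph $G$ whose vertices are colored with $\kappa$ colors.
> **Task:** Find a fair clustering of minimum cost.

On general graphs, FCC is APX-hard even with one color [11]. Constant-factor approximations are known when the number of colors is fixed [1,2,10]. Casel, Friedrich, Schirneck and Wietheger [9] proved that the problem is NP-hard on two-colored trees and gave a polynomial-time approximation scheme (PTAS) on forests.

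Blaha, Ganian, Gillig, Højlev and Wietheger [8] asked which structural properties of $G$ make FCC tractable. They gave fixed-parameter algorithms for the vertex cover number, for treedepth plus fairlet size, and for treewidth when the fairlet size is at most two. For treewidth plus fairlet size they gave an XP algorithm and left fixed-parameter tractability open.

All of these parameters exclude large cliques, so they are large even on many inputs that are already perfectly clustered. Parameters such as clique-width do not have this drawback. However, they cannot yield exact algorithms unless P = NP, since the one-color problem is NP-hard at clique-width two [22]. We therefore ask when structure allows a $(1+\varepsilon)$-approximation. All algorithms below are deterministic, $f$ denotes a computable function, and the exponent of $n$ is an absolute constant.

**Contributions.** Our main result places no restriction on the fairlet size.

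**Theorem 1.** *Given $\varepsilon>0$ and an upper bound $w$ on the clique-width of $G$, FCC can be $(1+\varepsilon)$-approximated in time $f(w,\kappa,\varepsilon)\cdot n^{O(1)}$.*

Clique-width is bounded by a function of treewidth [14], and $\kappa$ is at most the fairlet size. Thus Theorem 1 answers the approximate version of the question from [8], with both parameters replaced by more general ones.

The algorithm needs no decomposition of $G$. It uses only a condition on graphs of bounded degree, which we call *strong fragmentability* (Section 2). This condition also holds for standard geometric models of similarity.

**Theorem 2.** *On every fixed strongly fragmentable class, FCC can be $(1+\varepsilon)$-approximated in time $f(\kappa,\varepsilon)\cdot n^{O(1)}$. Such classes include interval graphs, unit ball graphs of bounded doubling dimension, and graphs excluding a fixed minor.*

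For an excluded minor, the dependence on $\kappa$ can be removed (Corollary 1).

Excluding an *induced* minor is a much weaker assumption. It covers chordal graphs, disk graphs and string graphs, among others. Here the answer depends on the fairlet, and we determine it for every fairlet.

**Theorem 3.** *On graphs excluding $H$ as an induced minor, FCC with fairlet size at most $2$ can be $(1+\varepsilon)$-approximated in time $f(H,\varepsilon)\cdot n^{O(1)}$.*

**Theorem 4.** *For every fixed fairlet of size at least $3$, there is $\varepsilon>0$ such that $(1+\varepsilon)$-approximating FCC on chordal graphs is NP-hard.*

The threshold has a simple cause. Most of the graph may consist of near-cliques that cost almost nothing, so an error of $\varepsilon|E(G)|$ is too large. We must decide accurately which outside vertices join which near-cliques. Without colors these decisions are essentially independent. With colors, vertices must join in groups of the right proportions. The resulting *guest assignment* problem is a flow problem for fairlet size two, and it encodes hypergraph matching for larger fairlets.

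We reduce FCC to guest assignment using a decomposition lemma that transfers separators from bounded-degree induced subgraphs to dense graphs. The reduction must allow fair clusters to be assembled from distant pieces of the graph. To handle arbitrary fairlets, we apply the same lemma a second time, inside guest assignment, and round a linear program.

The closest earlier schemes we know are those for FCC on forests [9] and for uncolored planar graphs [7]. Sparse and dense techniques were combined for maximum constraint satisfaction in [26]. A similar contrast between interval and chordal graphs was recently shown for Max-Cut [3]. Borrowed techniques are credited where they are used.

## 2 Preliminaries

Let $G=(V,E)$. We write the fairlet as a vector $c=(c_1,\dots,c_\kappa)$ of positive integers and denote its size by $s$. For $K\subseteq V$, the vector $\chi(K)$ counts the vertices of each color in $K$. Vectors are compared componentwise.

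Let $e(K)$ count the edges inside $K$, and let $e(K,K')$ count those between disjoint sets $K,K'$. Put $d(v)=|N[v]|$ and $\operatorname{vol}(K)=\sum_{v\in K}d(v)$. Fix an optimal fair clustering $\mathcal P^*$ of cost $\mathrm{OPT}$. For $v$ in a cluster $Z\in\mathcal P^*$, let $\operatorname{err}(v)=|N[v]\triangle Z|$. Then $\sum_v\operatorname{err}(v)=2\,\mathrm{OPT}$.

A *packing* is a family of pairs $(K,t)$ with pairwise disjoint sets $K$ and integers $t\ge0$, such that $\chi(K)\le tc$ and $\sum t\le n/s$. Its *gain* is $\sum(2e(K)-p(t))$, where
$$p(t)=s^2\binom t2,\qquad\text{so that}\qquad p(t+j)=p(t)+p(j)+s^2tj .$$
A fair clustering is a packing with $t=|K|/s$. The following adapts the cost identity used in [8,9].

**Observation 1.** *A fair clustering has cost $|E|+n(s-1)/2-\mathrm{gain}$. Every packing can be completed in polynomial time to a fair clustering of at least the same gain.*

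*Proof.* The cost is $|E|+\sum_K\big(\binom{|K|}2-2e(K)\big)$, and $\binom{ts}2=p(t)+ts(s-1)/2$. To complete a packing, fill each $K$ with unused vertices until $\chi(K)=tc$. Split the remaining vertices into fairlets, whose gains are nonnegative. ∎

**Parameters of Interest.** The *clique-width* of $G$ is the least number of labels needed to build $G$ from labeled vertices by disjoint unions, relabelings, and insertions of all edges between two labels [14]. An *induced minor* is obtained by vertex deletions and edge contractions. A metric space has *doubling dimension* at most $w$ if every ball is covered by $2^w$ balls of half the radius. A *unit ball graph* joins the pairs at distance at most $1$ in a finite set of points.

The next definition builds on the fragmentable classes of [16]. A hereditary class $\mathcal C$ is *weakly fragmentable* if there is a computable function $k(\Delta,\xi)$, its *modulus*, with the following property for all $\Delta$ and $\xi>0$. From every $G\in\mathcal C$ of maximum degree at most $\Delta$, one can delete at most $\xi|V(G)|$ vertices so that all remaining components have at most $k(\Delta,\xi)$ vertices. By first deleting the vertices of degree above $4/\xi$, we obtain:

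**(F)** For every $\xi>0$ there is a computable $k$ such that deleting at most $\xi(|V(G)|+|E(G)|)$ suitable vertices from any $G\in\mathcal C$ leaves components of size at most $k$.

Let $\mathcal C^\circ\supseteq\mathcal C$ consist of the graphs obtained from members of $\mathcal C$ by erasing all edges inside one vertex subset. We call $\mathcal C$ *strongly fragmentable* if $\mathcal C^\circ$ is weakly fragmentable.

Graphs excluding $H$ as an induced minor have balanced separators of size $O_H(\sqrt{|E|})$ [21, Theorem 1.1]. Recursive separation [24] shows that they form a weakly fragmentable class. In particular, this holds for minor-free graphs and for graphs of bounded treewidth.

**Weak Regularity.** We need the following form of the Frieze–Kannan lemma.

**Observation 2.** *In time $f(\omega)x^{O(1)}$, an $x$-vertex graph can be partitioned into at most $f(\omega)$ classes with the following property. If $(P_i)$ and $(P_i')$ are two families of disjoint sets, and $P_i$ and $P_i'$ have equally many vertices in each class for all $i$, then $|\sum_i2e(P_i)-\sum_i2e(P_i')|\le\omega x^2$.*

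*Proof.* By [15,17] we can compute a partition for which the adjacency matrix is the sum of a matrix constant on products of classes and a matrix $\Theta$ with $|1_S^\top\Theta1_T|\le\omega x^2/8$ for all $S,T$. Let $z=\sum_i\pm1_{P_i}$ with independent random signs. Then $\sum_i1_{P_i}^\top\Theta1_{P_i}=\mathbb E[z^\top\Theta z]$ has absolute value at most $\omega x^2/2$. The same holds for $(P_i')$. ∎

## 3 A Note on Networks in Fragmentable Graphs

This section proves the decomposition lemma. We start with a weighted version of the greedy partitioning argument of [20].

**Lemma 1.** *Let $0<\omega\le1$. Consider a graph on $T$ with nonnegative edge weights and weighted degrees at most $1$. If some partition into sets of size at most $k$ cuts weight at most $\omega|T|$, then such a partition cutting weight at most $5\sqrt\omega|T|$ can be found in $f(k,\omega)$ times polynomial time.*

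*Proof.* Let $\mathcal P$ be the promised partition. Discard the edges of weight below $\omega/k$. Those inside sets of $\mathcal P$ weigh at most $\omega|T|$, and so do those cut by $\mathcal P$. The maximum degree is now at most $k/\omega$, so we can list all connected sets of size at most $k$.

While such a set $S$ of remaining vertices sends weight at most $\sqrt\omega|S|$ to the other remaining vertices, output $S$ and remove it. Let $T'$ be what is left. For each $P\in\mathcal P$, every component of $P\cap T'$ fails the test. Hence $\sqrt\omega|T'|\le2\omega|T|$. Output $T'$ as singletons. The total cut weight is at most $(2\omega+\sqrt\omega+2\sqrt\omega)|T|$. ∎

A *cell* of a graph $G$ is a vertex set $C$ together with a nonempty *hub* $C'\subseteq C$, such that $N[u]\cap N[v]$ contains at least half of $C'$ for all $u,v\in C$. A *network* $(H,T)$ in $G$ consists of:

- a multigraph $H$ whose nodes are disjoint cells and whose edges are some of the edges of $G$ between different cells;
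- a set $T$ of *terminal* nodes, each with a one-vertex hub.

Let $\phi(v)$ be the number of edges of $H$ ending in the vertex $v$, plus $\deg_H(C)/|C'|$ if $v$ lies in the hub $C'$ of a cell $C$. Then $\sum_v\phi(v)=4|E(H)|$. Define
$$\operatorname{cong}(H)=\sum_u\sum_{v\in N[u]}\phi(u)\phi(v).$$

**Lemma 2.** *Let $\mathcal C$ be weakly fragmentable, let $1/\rho$ be a positive integer, and let $\beta\ge1$. There is a computable $k$ with the following property. Suppose that $(H,T)$ is a network in $G\in\mathcal C$ and that $M,\Delta>0$ satisfy*
$$|E(H)|\le M,\quad \deg_H(C)\le\Delta\ \ (C\in T),\quad |T|\le\beta M/\Delta,\quad \operatorname{cong}(H)\le\beta M\Delta .$$
*Then in time $f(\rho,\beta)|V(G)|^{O(1)}$ we can partition the nodes of $H$ into blocks with at most $k$ terminals each, so that at most $6\rho M$ edges of $H$ join different blocks.*

The proof samples short paths that rarely touch, an idea also used in [21]. It then takes a union bound over cuts, in the style of [18].

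*Proof.* Constants hidden in this proof depend only on $\rho$ and $\beta$.

*Layers.* Let $Y_0=T$. Let $Y_{i+1}$ contain the nodes of positive degree, not yet in a layer, that send at least a $\rho$-fraction of their edges to $Y_0\cup\dots\cup Y_i$. For some $h<1/\rho$, the layer $Y_{h+1}$ has total degree at most $2\rho M$. Put $Y=Y_0\cup\dots\cup Y_h$.

At most $2\rho M$ edges join $Y$ to $Y_{h+1}$, and at most $2\rho M$ join $Y$ to the other nodes. Make all nodes outside $Y$ one block. Let $m'=|E(H[Y])|$. If $m'\le2\rho M$, we finish by making each node of $Y$ a block. So assume $m'>2\rho M$.

*A random pair of terminals.* A *descent* from a node of $Y$ repeatedly follows a uniformly random edge to a lower layer until it reaches $T$. Choose a uniformly random edge of $H[Y]$ and descend independently from its two ends. This produces a random pair of terminals.

Suppose that each node $y$ above layer $i$ is visited at most $\alpha\deg(y)/m'$ times in expectation. Then each downward edge from such a node is traversed at most $\alpha/(\rho m')$ times. Hence a node $z\in Y_i$ is visited at most $(1+\alpha/\rho)\deg(z)/m'$ times. By downward induction, every node $z$ is visited $O(\deg(z)/M)$ times and every edge is used $O(1/M)$ times, in expectation.

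*Claim.* For each $0<\omega\le1$, the terminals can be split into groups, of size bounded in terms of $\omega,\rho,\beta$ and $\mathcal C$, that separate the random pair with probability at most $\omega$.

To prove this, turn the random walk into a set $S\subseteq V(G)$. Include the ends of all used edges and the hub vertices of the two terminals. Whenever the walk enters a non-terminal cell at $u$ and leaves it at $v$, include a uniformly random hub vertex of that cell in $N[u]\cap N[v]$. Then $G[S]$ is connected, $|S|=O(1)$, and $\Pr[v\in S]=O(\phi(v)/M)$.

Take $q=\lceil16|T|/\omega^2\rceil$ independent samples. Let $n_v$ count the samples containing $v$, and put $\Xi=\sum_u\sum_{v\in N[u]}n_un_v$. Treating equal and distinct samples separately gives
$$\mathbb E[\Xi]=O(q)+O\big(q^2\operatorname{cong}(H)/M^2\big)=O(q/\omega^2).$$

Fix a bipartition of $T$. By Hoeffding's inequality, its separation probability exceeds the fraction of samples it separates by more than $\omega/4$ with probability at most $e^{-2|T|}$. We have $2^{|T|}e^{-2|T|}<1/2$. By Markov's inequality, we can therefore fix samples for which this happens for no bipartition and $\Xi=O(q/\omega^2)$.

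The union of the samples induces a graph in $\mathcal C$ with at most $\Xi$ vertices and edges in total. By (F), deleting at most $\xi'\Xi$ vertices leaves components of size at most $k(\xi')$. Since $\sum_vn_v^2\le\Xi$, the Cauchy–Schwarz inequality shows that at most $\sqrt{\xi'}\,\Xi$ samples contain a deleted vertex. Choose $\xi'$, depending only on $\omega,\rho,\beta$, so that this is at most $\omega q/4$.

Group the terminals by the component containing their hub vertex. Terminals whose hub vertex is in no component form singleton groups. At most $\omega q/4$ samples are separated. Hence every bipartition that respects the groups has separation probability at most $\omega/2$. A uniformly random such bipartition separates two given groups with probability $1/2$, which proves the claim.

*Computing the blocks.* The distribution of the random pair can be computed layer by layer. View it as a weighted graph on $T$. Its weighted degrees are $O(\Delta/M)=O(1/|T|)$. After rescaling, Lemma 1 finds groups of size at most $k$ with separation probability $O(\sqrt\omega)$. Choose $\omega$ so that this is at most $\rho$.

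For each group, form a block from the nodes whose descent ends in that group with probability above $1/2$. The other nodes of $Y$ are not terminals and become singleton blocks.

Descents from nodes in different blocks end in the same group with probability at most $1/2$. This is immediate if one node has no majority group. If they have different majority groups, with probabilities $x,y>1/2$, the probability is at most $x(1-y)+(1-x)y\le1/2$. Thus at most $2\rho m'$ edges of $H[Y]$ are cut. ∎

## 4 Reduction to Guest Assignment

Throughout this section, $G$ belongs to a weakly fragmentable class. A quantity is *bounded* if it is at most a computable function of $\kappa$, $\varepsilon$ and the modulus. An algorithm is *efficient* if it runs in time $n^{O(1)}$ times a bounded factor. Neither notion depends on $s$, and $O(\cdot)$ now hides absolute constants.

Choose $\gamma\le1/(10\kappa)$ to be a sufficiently small multiple of $\varepsilon/\kappa$, with $1/\gamma$ an integer. Set
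$$\delta=\gamma^2,\qquad \eta=\gamma^{16},\qquad \lambda=2/\gamma,\qquad R=\lambda^{1/\eta},\qquad \xi=\eta/R .$$
A total loss of $O(\kappa\gamma)\mathrm{OPT}$ is called *negligible*. By Observation 1, it suffices to find a packing whose gain falls short of that of $\mathcal P^*$ by a negligible amount.

**Atoms.** We first extract near-cliques, as in [4,13], and additionally control their color counts. A vertex $v\notin A$ is *linked* to a set $A$ if $e(\{v\},A)\ge\gamma\max(|A|,d(v))$. Let $\ell_A$ be the number of vertices linked to $A$.

**Lemma 3.** *In polynomial time we can partition $V$ into a set $X$ and sets $A$, called atoms, with integers $a_A\ge1$, such that:*

- **(A1)** $|N[v]\triangle A|\le\delta|A|$ *for all $v\in A$;*
- **(A2)** $a_As\le2|A|$, *and the vector $\sigma_A=a_Ac-\chi(A)$ is nonnegative and satisfies $\min(\sigma_{A,i},c_i)\le\delta s$ for every color $i$;*
- **(A3)** $\operatorname{vol}(X)=O(\gamma^{-15})\mathrm{OPT}$ *and* $\sum_A\ell_A^2=O(\gamma)\mathrm{OPT}$;
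- **(A4)** *only vertices of $X$ are linked to atoms, each to at most $1/\gamma$ of them.*

*Proof.* Ignoring colors, compute a clustering of cost at most $4\,\mathrm{OPT}$ with the $4$-approximation of [11]. For each of its clusters $Z$, choose an integer $a_0\ge0$ minimizing $x_Z=\|\chi(Z)-a_0c\|_1$. Call $v\in Z$ *bad* if $|N[v]\triangle Z|>\delta|Z|/4$. Let $y_Z$ be $x_Z$ plus the number of bad vertices.

The cluster of any $v\in Z$ in $\mathcal P^*$ is fair, so $x_Z\le|N[v]\triangle Z|+\operatorname{err}(v)$. It follows that $\sum_Z|Z|y_Z=O(\mathrm{OPT}/\delta)$.

If $y_Z\le\delta^2|Z|/8$, put $a=a_0-\lfloor y_Z/(\delta s)\rfloor$. Create an atom $A$ with $a_A=a$, consisting of a maximal set of non-bad vertices of $Z$ with $\chi(A)\le ac$. Both $|as-|Z||$ and $|Z\setminus A|$ are at most $2y_Z/\delta\le\delta|Z|/4$. This gives $a\ge1$, (A1) and $as\le2|A|$. If $c_i>\delta s$, then
$$\sigma_{A,i}\le\max\big(0,\;y_Z-\lfloor y_Z/(\delta s)\rfloor c_i\big)\le\delta s,$$
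so (A2) holds.

Let $W$ be the set of vertices in no atom. Every cluster satisfies $|Z\cap W|\le8y_Z/\delta^2$. Since $d(v)\le|Z|+|N[v]\triangle Z|$, we get $\operatorname{vol}(W)=O(\gamma^{-6})\mathrm{OPT}$. By (A1), only vertices of $W$ are linked to atoms. By definition each has at most $1/\gamma$ links, and $\sum_A\ell_A|A|\le\operatorname{vol}(W)/\gamma$.

Finally, dissolve every atom with $\ell_A>\gamma^8|A|$, and let $X$ be the union of $W$ and the dissolved atoms. The dissolved atoms have $\sum|A|^2\le\gamma^{-9}\operatorname{vol}(W)$. The others have $\sum\ell_A^2\le\gamma^7\operatorname{vol}(W)$. This proves (A3). ∎

By (A2), every integer $y\ge0$ satisfies
$$\sum_i\min(\sigma_{A,i},\,yc_i)\le\kappa\delta ys. \tag{1}$$

**Plans.** For $0\le t\le a_A$, fix a subset $A[t]\subseteq A$ with $\min(\chi_i(A),tc_i)$ vertices of each color $i$. A *plan* consists of the following items.

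1. Every atom has a *level* $t_A\in\{0,\dots,a_A\}$, of value
$$2e(A[t_A])-p(t_A)-4\kappa\delta(a_A-t_A)s|A|.$$
We call the last term the *penalty*. An atom of level $0$ is *broken*.
2. Every atom has a set $F_A$ of *guests* linked to it and an integer $j_A\ge0$ with $\chi(F_A)\le\sigma_A+j_Ac$. Their value is $2e(A,F_A)-s^2a_Aj_A$.
3. There are *free pairs* $(K,t)$, where $\chi(K)\le tc$ and $K$ uses only vertices of $X$ and of broken atoms. Each has value $2e(K)-p(t)$.

All sets $F_A$ and $K$ must be disjoint. The *weight* $\sum_A(t_A+j_A)+\sum t$ must be at most $n/s$. The value of the plan is the sum of the values of its items. The penalty allows levels and guests to be chosen separately.

**Lemma 4.** *(i) Every plan can be turned in polynomial time into a packing whose gain is at least its value, up to a negligible loss.*

*(ii) Some plan has value at least the gain of $\mathcal P^*$, up to a negligible loss, and has the following properties. Its broken atoms satisfy $\sum|A|^2=O(\mathrm{OPT}/\gamma)$. Its free pairs satisfy $\sum(ts)^2=O(\gamma^{-15})\mathrm{OPT}$, and $\gamma ts\le d(v)\le ts/\gamma$ for all $v\in K$.*

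*Proof.* (i) Replace each $(F_A,j_A)$ of negative value by $(\emptyset,0)$. Since $|A|\le a_As$, we now have $j_As\le2\ell_A$ and hence $p(j_A)\le2\ell_A^2$.

Put $y=a_A-t_A$. After discarding at most $\min(\sigma_{A,i},yc_i)$ guests of each color $i$, the remaining guests $F$ satisfy $\chi(A[t_A]\cup F)\le(t_A+j_A)c$. By (1), (A1) and $|A\setminus A[t_A]|\le ys$,
$$e(A[t_A],F)\ge e(A,F_A)-2\kappa\delta ys|A|.$$
So the gain of $(A[t_A]\cup F,\ t_A+j_A)$ is at least the value of items 1 and 2 for $A$, minus $p(j_A)$. These pairs and the free pairs form a packing. The loss is negligible by (A3).

(ii) Call $A$ *intact* if some $Z_A\in\mathcal P^*$ has $|Z_A\triangle A|\le\gamma|A|$. More than half of $Z_A$ then lies in $A$, so these clusters are distinct.

*Atoms that are not intact.* Give them level $0$, no guests and $j_A=0$. Each of their vertices has $\operatorname{err}(v)\ge(\gamma-\delta)|A|$. Hence $\sum|A|^2=O(\mathrm{OPT}/\gamma)$, and their penalties are negligible.

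*Intact atoms.* Let $|Z_A|=ts$ and $o_A=|A\setminus Z_A|$. Each $v\in A\setminus Z_A$ has at least $|A|/2$ neighbors in $Z_A$, so $\operatorname{err}(v)\ge|A|/2$. Therefore
$$\sum_{A\text{ intact}}o_A|A|\le4\,\mathrm{OPT}. \tag{2}$$
Set $t_A=\min(t,a_A)$ and $j_A=t-t_A$. With $y=a_A-t_A$, inequality (1) gives $o_A\ge\sum_i\max(0,yc_i-\sigma_{A,i})\ge ys/2$. So these penalties are negligible by (2).

Since $\chi(Z_A\cap A)\le\chi(A[t_A])\le tc$, we can choose $F'\subseteq Z_A\setminus A$ such that $Z'=A[t_A]\cup F'$ has color vector $tc$. The set $Z'\setminus Z_A$ has at most $o_A$ vertices. Each of them has at most $2\gamma|A|$ non-neighbors in $Z'$. Comparing non-edges yields $e(Z')\ge e(Z_A)-2\gamma o_A|A|$.

Let $F_A$ consist of the vertices of $F'$ linked to $A$. Consider $v\in F'\setminus F_A$ and put $\mu=\max(|A|,d(v))$. Then $v$ has at most $2\gamma\mu$ neighbors in $Z'$, while $\operatorname{err}(v)\ge|N[v]\triangle A|-\gamma|A|\ge\mu/2$. Consequently,
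$$2e(Z_A)\le2e(A[t_A])+2e(A,F_A)+\ell_A^2+4\gamma o_A|A|+8\gamma\sum_{v\in Z_A}\operatorname{err}(v).$$
Also $p(t)\ge p(t_A)+s^2a_Aj_A$. By (2) and (A3), the total loss on intact atoms is negligible.

*Other clusters.* Every remaining $Z\in\mathcal P^*$ becomes a free pair with $t=|Z|/s$, after two kinds of deletions.

- Delete the vertices of intact atoms. Such a vertex $v\in A\setminus Z_A$ has at most $2\gamma|A|\le4\gamma\operatorname{err}(v)$ neighbors in $Z$.
- Delete the vertices with $d(v)\notin[\gamma|Z|,|Z|/\gamma]$. Such a vertex has at most $\min(d(v),|Z|)\le2\gamma\operatorname{err}(v)$ neighbors in $Z$.

Both losses are negligible, and the plan has weight $n/s$. Finally, $|Z|^2\le\sum_{v\in Z}(d(v)+\operatorname{err}(v))$. Every $v\in Z\setminus X$ has $d(v)=O(\operatorname{err}(v)/\gamma)$ by the bounds above. So (A3) gives the bound on $\sum(ts)^2$. ∎

We call the plan in (ii) the *reference plan* and simplify it further. Fix $\Phi=O(\gamma^{-15})\mathrm{OPT}$ bounding both $\operatorname{vol}(X)$ and $\sum(ts)^2$. A loss of $O(\eta\Phi)$ is negligible.

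**Bands and Parts.** The *scale* of $v\in X$ is $d(v)$. The scale of an atom $A$ and of its vertices is $|A|$, and the scale of a free pair is $ts$. In the reference plan, the scale of each guest is within a factor $\lambda$ of that of its atom. The same holds for a free pair and each of its vertices.

We now apply shifting [5]. For an offset $o\in\{0,\dots,1/\eta-1\}$, cut the positive reals at the points $\lambda^oR^i$, $i\in\mathbb Z$, into *bands* $[D/R,D)$. Two scales within a factor $\lambda$ are separated by at most one offset.

Delete every guest, and every vertex of a free pair, that lies in a different band from its atom or pair. Deleting a guest loses at most $2d(v)$, and deleting a vertex of a free pair loses at most $2ts$. For some offset the total loss is therefore $O(\eta\Phi)$. The algorithm tries all offsets, and we analyze this one.

Let $X_D$ be the vertices of $X$ in the band $[D/R,D)$. All vertices of this band have $d(v)\le2D$, and $\sum_DD|X_D|\le R\Phi$. Hence losing $O(\xi)D|X_D|$ in every band is negligible.

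**Lemma 5.** *We can efficiently partition the vertices of a band into parts $U$, splitting no atom, and choose sets $U^*\subseteq U\cap X$ of size at most $k_1D$, where $k_1$ is bounded. Only $O(\xi)D|X_D|$ edges are of one of the following kinds:*

- *edges between different parts with an end in $X_D$;*
- *edges inside $X_D$ that lie in no set $U^*$.*

*Proof.* We may assume $X_D\ne\emptyset$. Initially all its vertices are uncovered. While some uncovered $v$ has at least $\xi D$ uncovered vertices of $X_D$ in $N[v]$, cover these vertices and make them a terminal cell with hub $\{v\}$. Call $v$ an *anchor*. The anchors are pairwise non-adjacent, and there are at most $|X_D|/(\xi D)$ of them.

The vertices left uncovered span at most $\xi D|X_D|$ edges. Make each of them a singleton cell. By (A1), each atom of the band is a cell that is its own hub. Let $H$ contain all edges between different cells with an end in $X_D$.

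Put $M=2D|X_D|$ and $\Delta=4D^2$. Terminals have degree at most $\Delta$, and $|T|\le(2/\xi)M/\Delta$. Anchors have $\phi(v)\le6D^2$, and all other vertices have $\phi(v)\le4D$. Since the anchors are independent and $\sum_v\phi(v)\le4M$,
$$\operatorname{cong}(H)\le2\cdot4M\cdot2D\cdot4D+4M\cdot6D^2=22M\Delta .$$
Apply Lemma 2 with $\rho=\xi$, and let each block define a part $U$.

Let $U^*$ consist of the at most $k$ terminal cells of $U$ and the uncovered vertices of $U\cap X$ with at least $\xi D$ neighbors in those cells. Then $|U^*|\le2kD+4kD/\xi$. An edge inside $U\cap X$ but not inside $U^*$ either has two uncovered ends or joins a terminal cell to an uncovered vertex outside $U^*$. There are at most $2\xi D|X_D|$ such edges in total. ∎

It remains to isolate the choice of guests.

> **Guest Assignment**
> **Input:** A part $U$, a partition of $U\cap X$ into a bounded number of monochromatic classes with integer capacities, and an integer $J\le n/s$.
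> **Task:** For the atoms in $U$, choose disjoint guest sets $F_A\subseteq U\cap X$ and integers $j_A$ as in item 2, of maximum total value. The guests must respect the class capacities, and $\sum_Aj_A\le J$.

**Lemma 6.** *If Guest Assignment can be solved efficiently up to an additive error of $O(\xi)D|U\cap X|$, then FCC on $G$ can be efficiently $(1+\varepsilon)$-approximated.*

*Proof.* Consider one band. Apply Observation 2 to each $G[U^*]$ with $\omega=\xi/k_1$, and refine the classes by color. The regularity error is at most $\xi D|U^*|$. Split each set $(U\cap X)\setminus U^*$ and each atom into classes by color alone. Let the bounded number $r$ be an upper bound on the number of classes in any set $U\cap X$ or atom. Put $\zeta=\eta/(rR)$ and $g=\lceil\zeta D\rceil$.

*Rounding the reference plan.* Delete the guests that lie in a different part from their atom. Split each free set $K$ into *pieces* $K\cap U^*$ and $K\cap A$, and drop its other vertices. From now on, count only the edges of $K$ that lie inside pieces. By Lemma 5 and (A1), this loses $O(\xi)D|X_D|$, plus $2\delta|A|^2$ for each broken atom. The total is negligible.

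Next, shrink each piece $P$ until its intersection with every class has size divisible by $g$, and discard empty pieces. This removes at most $r\zeta D$ vertices from $P$ and loses at most $2r\zeta D|P|$. As $D\le Rts$ for every free pair of the band, the loss over all bands is at most $2r\zeta R\Phi=2\eta\Phi$.

The *type* of a piece is the integer vector $\chi(P)/g$, whose entries sum to at most $1/\zeta$. A *pattern* $\pi$ is a multiset of types whose entries sum to at most $1/\zeta$ in total. There are boundedly many types and patterns. Let $t(\pi)$ be the least $t$ with $g\sum_{\tau\in\pi}\tau\le tc$. The pieces of each free pair form a pattern, and lowering its $t$ to $t(\pi)$ loses nothing.

*Local options.* The *outline* of a family of pieces in a part or atom records how many vertices each piece has in each class. These numbers are multiples of $g$. Since $|U^*|\le k_1D$ and $|A|\le D$, there are boundedly many outlines. We build a list of *options* for every part and every atom.

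For a part, try every $J\le n/s$ and every outline that fits into $U^*$. Set the capacity of each class to its size minus the demand of the outline, and solve Guest Assignment. Then realize the outline arbitrarily on vertices that are not guests. This option has weight $J$. Its value is that of the guests plus $\sum_P2e(P)$. For the reference outline and weight, Observation 2 and the hypothesis bound the loss by $O(\xi)D|U\cap X|$.

For an atom, list every level, with the level as weight. For level $0$, list one arbitrary realization of each outline and add $\sum_P2e(P)$ to the value. By (A1), two realizations differ in value by at most $\delta|A|^2$. This loss occurs only for atoms broken in the reference plan.

Thus, at negligible loss, the reference plan uses one listed option for every part and atom. Let $n_\tau^*$ be its number of pieces of type $\tau$ in the band. Let $y_\pi^*$ be its number of free pairs of pattern $\pi$ in the band.

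*Combining options.* We use dynamic programming with geometrically rounded counts, as in [23]. Place the lists at the leaves of a binary tree of depth at most $h$, where $1\le h=O(\log n)$. The *signature* of a combination of options records its exact weight, which must be at most $n/s$. For each type, it also records the number of pieces, rounded down to zero or a power of $1+\eta/h$.

At every inner node, combine all pairs stored at the children and keep one combination of maximum value per signature. The number of signatures is at most $n+1$ times a bounded power of $O(\eta^{-1}\log^2n)$. As $(\log n)^b\le f(b)n$, this is efficient.

By induction, the root stores a combination whose weight equals that of the reference options and whose value is at least theirs. It has at most
$$(1+\eta/h)^hn_\tau^*\le(1+2\eta)n_\tau^*$$
pieces of each type $\tau$.

For every combination at the root, try all vectors $(y_\pi)$ whose entries are at most $n$ and are zero or of the form $\lceil(1+\eta)^i\rceil$. Open $y_\pi$ free pairs of weight $t(\pi)$ for each pattern. Fill their slots with pieces of the prescribed types as far as possible, and discard surplus pieces.

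One tried vector satisfies $(1-\eta)y_\pi^*\le y_\pi\le y_\pi^*$ for all $\pi$. For it, neither the weight nor the sum of the terms $p(t)$ exceeds that of the reference plan. At most $3\eta n_\tau^*$ pieces of type $\tau$ are discarded. Since $2e(P)\le|P|^2$, the loss over all bands is at most $3\eta\Phi$.

Keep the best result for every band and every total weight. Combine the bands by the standard knapsack dynamic program with capacity $n/s$. This gives a plan whose value is at least the gain of $\mathcal P^*$, up to a negligible loss. Lemma 4(i) and Observation 1 complete the proof. ∎

## 5 Approximation via Clique-Width and the Number of Colors

In this section, $G$ belongs to a strongly fragmentable class $\mathcal C$ and the fairlet is arbitrary. The *link graph* of a part $U$ is the bipartite graph joining each vertex of $U\cap X$ to the atoms of $U$ to which it is linked.

**Lemma 7.** *For fixed $\mathcal C$ and $\gamma$, the link graphs and their induced subgraphs form a weakly fragmentable class.*

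*Proof.* Let $L'$ be such a graph, with $n'$ nodes and maximum degree at most $\Delta$, where $\Delta\ge1$. For each atom $A$ of $L'$, independently choose a uniformly random $z\in A$. For each link $vA$ of $L'$, choose a uniformly random neighbor $u\in A$ of $v$, and then a uniformly random vertex of $N[u]\cap N[z]\cap A$. The at most $2\Delta+1$ chosen vertices form a connected set $Y_A$. It is adjacent to every neighbor of $A$ in $L'$.

Each choice is uniform over at least $\gamma|A|\ge\gamma D/R$ vertices. A fixed vertex of the band has at most $2D$ neighbors, so in expectation $O(\Delta R/\gamma)$ of them are chosen.

Take the subgraph of $G$ induced by the sets $Y_A$ and the vertices of $X$ in $L'$, and erase the edges inside $X$. This graph lies in $\mathcal C^\circ$. By independence between atoms, it has $O(\Delta^2R/\gamma)n'$ vertices and edges in expectation. Fix an outcome with at most this many.

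By (F), for any $\xi'>0$ we can delete at most $\xi'n'$ of its vertices and leave components whose size is bounded in terms of $\mathcal C,\gamma,\Delta,\xi'$. In $L'$, delete the same vertices of $X$ and every atom whose set $Y_A$ was hit. Each remaining component of $L'$ is represented by disjoint nonempty sets within one of those components, so it obeys the same size bound. ∎

**Lemma 8.** *If $\mathcal C$ is strongly fragmentable, Guest Assignment can be solved efficiently up to an additive error of $20\xi D|U\cap X|$.*

*Proof.* Assume $U\cap X\ne\emptyset$, let $L$ be the link graph, and let $r$ be the number of classes. Put $M=|U\cap X|/\gamma$ and $\rho=\xi\gamma$. By (A4), $L$ has at most $M$ edges. A guest is worth at most $2D$, so we can afford to lose $10\rho M$ guests.

Once the integers $j_A$ are fixed, the problem is a maximum-profit flow problem, much like the matching step in [8]. Flow passes from a class through one of its vertices $v$, of color $i$, to a node $(A,i)$ with $A$ linked to $v$, and earns $2e(\{v\},A)$. Vertices have capacity $1$, and $(A,i)$ has capacity $\sigma_{A,i}+j_Ac_i$. By flow integrality, it suffices to find integers $j_A$ and a good *fractional* assignment. In an optimal solution no atom has negative value, so
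$$j_A\le2\deg_L(A)/s. \tag{3}$$

*Decomposing the link graph.* For an integer $b\ge1$, let $L_b$ be $L$ without the atoms of degree above $bs$. Regard $L_b$ as a network in itself with singleton cells. Its terminals are the atoms of degree at least $s/2$.

With $\Delta=bs$, we have $|T|\le2bM/\Delta$. Since $\phi=2\deg$ and vertices of $X$ have degree at most $1/\gamma$, we also have $\operatorname{cong}(L_b)\le16M\Delta/\gamma$. By Lemmas 2 and 7, cutting at most $6\rho M$ links splits $L_b$ into blocks with at most $k(b)\ge1$ terminals each. The bound $k(b)$ does not depend on $s$.

Define $b_0=1$ and $b_{i+1}=\kappa b_ik(b_i)/\rho$. For some $i<1/\rho$, the atoms with degree in $(b_is,b_{i+1}s]$ have at most $\rho M$ links. Give them no guests and $j_A=0$. Put $b=b_i$ and $k=k(b)$, and delete the links between blocks of $L_b$. So far we have lost at most $7\rho M$ guests.

Call the atoms of degree above $b_{i+1}s$ *busy*. Their number $z$ satisfies
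$$\kappa z\cdot bks\le\rho M. \tag{4}$$
If $(r+1)bks>\rho M$, then $M/s$ is bounded. By (3) there are then boundedly many choices of $(j_A)$, and we try them all. So assume $(r+1)bks\le\rho M$.

*A linear program.* A *setting* of a block gives each of its terminals a value $j_A\in\{0,\dots,2b\}$ and gives its other atoms $j_A=0$. By (3), no other values are needed. For each setting, consider the fractional assignments of the block's vertices to linked atoms that are in the block or busy. Each vertex is used at most once in total, and the color capacities of the atoms in the block are respected. These assignments form a polytope.

For each block, choose a convex combination of its settings, each with a point of its polytope. For each busy atom, choose a real $j_A\ge0$. Maximize the total value subject to $r+1+\kappa z$ coupling constraints: the class capacities, the budget $J$, and the color capacities of the busy atoms. Scaling each polytope by the coefficient of its setting makes this a linear program, which we can solve efficiently. It is a relaxation of the remaining problem.

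*Rounding.* Take an optimal solution. Fix its points in the polytopes and its values $j_A$ for busy atoms, and reoptimize the coefficients to a basic optimal solution. Apart from nonnegativity, this program has one equation per block and the coupling constraints. Hence at most $r+1+\kappa z$ blocks use more than one setting.

In each such block, set $j_A=0$ for all terminals and cancel their guests. This cancels at most $bks$ units per block. The capacities of its other atoms still hold, by convexity. For each busy atom, round $j_A$ down and cancel at most $s$ units to restore its capacities.

All $j_A$ are now integers, and none has increased. By (4), we have cancelled at most $(r+1+\kappa z)bks+zs\le3\rho M$ units. ∎

Lemmas 6 and 8 give an efficient $(1+\varepsilon)$-approximation on every strongly fragmentable class. It remains to verify this condition for the stated classes. In the next two proofs, $G^\circ$ arises from $G$ by erasing the edges inside a set $S$ and has maximum degree at most $\Delta$, where $\Delta\ge1$.

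*Proof of Theorem 1.* Splitting each label according to membership in $S$ shows that $G^\circ$ has clique-width at most $2w$. A graph of clique-width at most $k$ with no $K_{t,t}$ subgraph has treewidth at most $3k(t-1)-1$ [19]. So $G^\circ$ has treewidth below $6w\Delta$. The class is therefore strongly fragmentable, with a modulus computable from $w$. ∎

*Proof of Theorem 2.* For graphs excluding a fixed minor, we have $\mathcal C^\circ=\mathcal C$.

Let $G$ be an interval graph, and discard the vertices isolated in $G^\circ$. A point $x$ lies in at most $\Delta+1$ intervals outside $S$. If it lies in one, then every interval of $S$ containing $x$ meets that interval. Otherwise, every interval of $S$ containing $x$ meets the nearest interval outside $S$ on the left or on the right of $x$. So $x$ lies in at most $2\Delta$ intervals of $S$, and $G^\circ$ has treewidth at most $3\Delta$.

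Let $G$ be a unit ball graph of doubling dimension at most $w$. A ball of radius $1/2$ contains at most $\Delta+1$ vertices outside $S$. Every non-isolated vertex of $S$ has a neighbor outside $S$. Hence at most $(\Delta+1)^2(4i+4)^w$ vertices lie within $i$ steps of any vertex of $G^\circ$.

Given $\xi'>0$, grow a ball in $G^\circ$ until the next layer has at most $\xi'$ times its size. Polynomial growth bounds the radius at which this happens in terms of $\Delta,w,\xi'$. Delete that layer, set the ball aside, and repeat. ∎

**Corollary 1.** *On $K_h$-minor-free graphs, FCC with any number of colors can be $(1+\varepsilon)$-approximated in time $f(h,\varepsilon)\cdot n^{O(1)}$.*

*Proof.* We treat large fairlets as [9] does for forests. Let $\varepsilon\le1$, and let $\alpha=\alpha(h)$ be such that $|E|\le\alpha n$. Every fair clustering costs at least $n(s-1)/2-|E|$. Every partition into fairlets costs at most $n(s-1)/2+|E|$. If $s-1\ge8\alpha/\varepsilon$, any such partition suffices. Otherwise $\kappa\le s<1+8\alpha/\varepsilon$, and Theorem 2 applies. ∎

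## 6 Approximation via Excluded Induced Minors for Fairlets of Size at Most 2

For small fairlets, the structure of the link graph is irrelevant.

**Lemma 9.** *If $s\le2$, Guest Assignment can be solved exactly in polynomial time.*

*Proof.* Since $\delta s<1$, property (A2) gives $\sigma_A=0$ for every atom.

Let $s=2$, with colors red and blue. Represent each atom by an arc $A^-\to A^+$ of unlimited capacity and cost $s^2a_A$ per unit. Its flow will be $j_A$. Build the acyclic network
$$\text{source}\to\text{red classes}\to\text{red vertices}\to A^-\to A^+\to\text{blue vertices}\to\text{blue classes}\to\text{sink}.$$
Classes have their given capacities, and vertices have capacity $1$. A link $vA$ gives an arc of profit $2e(\{v\},A)$. Add arcs of cost zero and unlimited capacity from the source to each $A^-$ and from each $A^+$ to the sink. They represent places not filled by guests.

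Integral flows of value at most $J$ correspond exactly to feasible guest assignments, and profit minus cost equals the value of the assignment. A minimum-cost flow computation therefore finds the optimum. For $s=1$, omit the blue side. ∎

*Proof of Theorem 3.* Graphs excluding $H$ as an induced minor form a weakly fragmentable class (Section 2). Combine Lemmas 6 and 9. ∎

The same proof applies to every weakly fragmentable class.

## 7 Hardness on Chordal Graphs for Fairlets of Size at Least 3

We use the following result of Petrank [25]. There are constants $B$ and $0<\alpha<1$ for which this problem is NP-hard. The input is a 3-Dimensional Matching instance with three classes of $q$ elements, each element in at most $B$ triples. The task is to distinguish instances with a perfect matching from those in which every matching has at most $(1-\alpha)q$ triples.

*Proof of Theorem 4.* Fix a fairlet $c$ of size $s\ge3$. Let the instance have $z$ triples. We may assume $q\le z\le Bq$.

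Add $s-3$ copies of the first class, and extend each triple by the copies of its first element. This does not change which families are matchings. For each color $i$, give that color to $c_i$ of the $s$ classes. Every resulting tuple is then a fairlet.

Make all $sq$ elements a clique. Let $L$ be the least multiple of $s$ with $L\ge16(sz)^2/\alpha$. For each tuple $\tau$, add a fair clique $A_\tau$ of size $L$, completely joined to $\tau$. The new vertices are simplicial, so the graph is chordal. Its fairlet is $c$.

Suppose there is a perfect matching. Use the cluster $A_\tau\cup\tau$ for each matched tuple and $A_\tau$ for each other tuple. The cost is at most
$$Ls(z-q)+(sq)^2\le L\big(s(z-q)+\alpha q/4\big).$$

Now suppose that every matching has at most $(1-\alpha)q$ tuples. Consider a fair clustering of cost at most $2szL$. Let $Z_\tau$ be a cluster containing the largest number of vertices of $A_\tau$, and put $C_\tau=A_\tau\cap Z_\tau$. At least $L(L-|C_\tau|)/2$ edges of $A_\tau$ are cut, so $|C_\tau|\ge L-4sz$. Since $(L-4sz)^2>2szL$, the clusters $Z_\tau$ are distinct.

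Every vertex of $Z_\tau\triangle(A_\tau\cup\tau)$ forms a disagreement with every vertex of $C_\tau$, and it belongs to no set $C_{\tau'}$. So no pair is counted twice, and
$$\text{cost}\ge(L-4sz)\sum_\tau|Z_\tau\triangle(A_\tau\cup\tau)|. \tag{5}$$

Let $i_\tau=|Z_\tau\cap\tau|$. The summand for $\tau$ is at least $s-i_\tau$. If $0<i_\tau<s$, it is larger by at least one, since otherwise $|Z_\tau|=L+i_\tau$ would not be divisible by $s$. Thus the summand is at least $s-(1-1/s)i_\tau$ whenever $i_\tau<s$.

The tuples with $i_\tau=s$ form a matching, say of size $q'\le(1-\alpha)q$. Also $\sum_\tau i_\tau\le sq$. Hence the sum in (5) is at least
$$sz-sq'-(1-1/s)(sq-sq')=s(z-q)+(q-q')\ge s(z-q)+\alpha q .$$
By the choice of $L$, the cost is at least $L(s(z-q)+3\alpha q/4)$. This bound also holds for clusterings of cost above $2szL$. The two cases differ by a factor of at least $1+\alpha/(2sB)$. ∎

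## 8 Concluding Remarks

With the number of colors as a parameter, FCC has an approximation scheme for all color ratios on graphs of bounded clique-width, on interval graphs, and on unit ball graphs of bounded doubling dimension. Unless P = NP, a fixed fairlet admits a scheme on every class excluding an induced minor exactly when its size is at most two.

The functions $f$ obtained here are very large, and we have not tried to optimize them. It would be interesting to know whether Theorem 1 holds with running time $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$ for fixed $\kappa$. Our results concern approximation and do not decide the exact question of [8] for treewidth plus fairlet size.
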